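# The Price of Sampling in Consensus Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus clustering asks for one partition that disagrees as little as possible with $k$ given partitions. When $k$ is large, one may keep only $R$ randomly chosen inputs. This is known to add $O(1/\sqrt R)$ to the approximation ratio, and a calculation for a single pair of nodes suggests the factor $g(R)\approx 1+0.34/\sqrt R$.

In this paper we find the true loss. Solving the sample exactly has worst-case ratio $1+(\sqrt{2/\pi}+o(1))/\sqrt R$, and we determine the corresponding constant for $\alpha$-approximate solvers for every $\alpha>1$. We then show that solving the sample is not the best way to use it: a projection rule has ratio at most $1+1/(2(\sqrt R-1))$. Finally, for large $R$, no rule of any running time has ratio below $1+0.43/\sqrt R$, so $g(R)$ cannot be attained. The obstacle is transitivity, which we use to embed error-correcting codes in consensus clustering instances.

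## 1 Introduction

This paper studies how well consensus clustering can be solved from a few of its inputs. Suppose that a randomized community detection program has been run many thousands of times, and we want the partition that best represents all of the runs. If we can afford to read only fifty of them, we should know how much quality we give up, and what to do with the fifty.

Cordner and Kollios [6] proposed running a consensus algorithm on $R$ randomly chosen inputs. They estimated the chance that the sample gets the majority wrong on one pair of nodes. This gave a loss factor $g(R)\approx 1+0.34/\sqrt R$, which they multiplied by the approximation ratio of the Pivot algorithm. However, the pairs of a partition cannot be decided separately: if $u$ is placed with $v$, and $v$ with $w$, then $u$ is placed with $w$. We ask whether this makes sampling more expensive than it is for one pair. We show that it does.

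In Section 3 we analyze the method that runs an $\alpha$-approximation on the sample. Its worst-case ratio is $\alpha+(\kappa(\alpha)+o(1))/\sqrt R$ for an explicit function $\kappa$, with $\kappa(1)=\sqrt{2/\pi}\approx0.798$ and $\kappa(2)\approx1.455$. The previous analysis [2] gives the upper bound $2\sqrt{\alpha+1}$ in place of $\kappa(\alpha)$.

In Section 4 we give a rule that does better than an exact solver. It projects a multiple of the sample average onto the convex hull of all partitions, and its constant is at most $1/2$. For small $\varepsilon$, it guarantees ratio $1+\varepsilon$ with less than 40% of the inputs that an exact solver needs.

In Section 5 we show that a consensus clustering instance can impose an arbitrary constraint on a set of independent noisy decisions, at negligible extra cost. One choice of constraint gives the tight lower bound for exact solvers. A random code shows that every rule has constant greater than $0.43$.

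### 1.1 Related Work

#### 1.1.1 Consensus Clustering

The problem is APX-hard already for three inputs [3]. Ailon et al. [1] showed that Pivot is a 2-approximation, that the better of Pivot and a random input is an $11/7$-approximation, and that linear programming gives $4/3$. Azgor et al. [2] recently obtained $1.21+\varepsilon$. Our upper bounds in Section 3 apply to all of these algorithms.

#### 1.1.2 Sampling for Median Problems

Carmel and Krauthgamer analyzed uniform sampling for medians in $\ell_1$, a setting that includes ours [4], and later obtained dimension-free sample sizes [5]. The closest result to ours is by Azgor et al. [2, Lemma 2.5]. For $\alpha\le2$, they show that an $\alpha$-approximation on $25/\varepsilon^2$ sampled inputs is an expected $(\alpha+\varepsilon)$-approximation. Optimizing the parameter in their proof gives the ratio $\alpha+2\sqrt{(\alpha+1)/R}$. Like them, we compare with a fixed optimum pair by pair. The rate $1/\sqrt R$ is therefore not new. Our contributions are the sharp constants, the improvement over exact solvers, and the lower bound for all rules.

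#### 1.1.3 Regularization, Quadratization and Coding

Projection onto a polytope is a standard form of regularization in online optimization [13] and structured prediction [9]. The scaling factor $\sqrt R/(\sqrt R-1)$ in our bounds parallels the constant-risk binomial estimator of Hodges and Lehmann [7]. Reducing a function of bits to a quadratic one with extra bits goes back to Rosenberg [10]. Our lower bound for all rules uses Le Cam's passage to a Gaussian limit [11] and the truncation argument behind Wyner's soft covering lemma [12]. We prove the forms of these facts that we need.

## 2 Consensus Clustering on a Sample

We represent a partition $\mathcal C$ of $V$ by a vector $x(\mathcal C)$ with one coordinate for each pair $e$ of nodes. The coordinate is $+1$ if the pair is together and $-1$ otherwise. Let $s$ be the average of the vectors of the $k$ inputs. The average number of disagreements between $\mathcal C$ and an input is

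$$\operatorname{cost}(\mathcal C)=\tfrac12\sum_e\bigl(1-s_e\,x_e(\mathcal C)\bigr),$$

and OPT is its minimum. We draw $R$ inputs uniformly with replacement, and define $\hat s$ and $\widehat{\operatorname{cost}}$ in the same way from the sample.

We study two quantities. The price of solving the sample within a factor $\alpha\ge1$ is

$$\rho_\alpha(R)=\sup\ \frac{\mathbb E\max\{\operatorname{cost}(\mathcal C):\widehat{\operatorname{cost}}(\mathcal C)\le\alpha\min\widehat{\operatorname{cost}}\}}{\mathrm{OPT}},$$

where the supremum is over instances with $\mathrm{OPT}>0$. A *rule* is any randomized map from $V$ and the sample to a partition. We write $\rho^*(R)$ for the infimum, over all rules, of the worst-case value of $\mathbb E\operatorname{cost}/\mathrm{OPT}$.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function. Asymptotic notation refers to $R\to\infty$ unless stated otherwise, and $o_P$ and $O_P$ denote bounds in probability.

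### 2.1 The Single-Pair Estimate

The function defined in [6] is

$$g(R)=\max_{0<p\le1/2}\Bigl[1+\frac{1-2p}{p}\,\Phi(-z)\Bigr],\qquad z=\frac{\sqrt R\,(1/2-p)}{\sqrt{p(1-p)}}.$$

Since $(1-2p)/p=2z\bigl(z+\sqrt{R+z^2}\bigr)/R$, we have

$$g(R)=1+\frac{2\max_{z\ge0}z\Phi(-z)}{\sqrt R}+O(1/R),\qquad 2\max_{z\ge0}z\Phi(-z)\approx0.340.$$

### 2.2 Weighted Instances

For lower bounds we describe an instance by positive rational node weights and a random partition with rational probabilities. Each pair contributes to the cost in proportion to the product of its two weights.

Such an instance converts to an ordinary one. Scale the weights to integers, replace each node by that many copies that are always together, and list each partition with multiplicity proportional to its probability.

Given any partition of the copies, choose an independent uniform representative of each node, and move all copies of that node to the cluster of its representative. This preserves the expected cost between copies of different nodes, and removes all cost between copies of one node. The same holds for the sample cost. Hence optimal partitions never separate copies, and every rule can be modified, without increasing its expected cost, so that it never does. Lower bounds for weighted instances therefore hold for ordinary ones.

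## 3 Solving the Sample

Fix an optimal partition $\mathcal C^*$ with vector $x^*$. For each pair put

$$t_e=x_e^*s_e,\qquad \hat t_e=x^*_e\hat s_e,\qquad q_e=\frac{1-t_e}{2},\qquad W_e=\sqrt R\,(t_e-\hat t_e).$$

Then $\mathrm{OPT}=\sum_e q_e$. The variable $\hat t_e$ is the average of $R$ independent signs of mean $t_e$. So $W_e$ has mean $0$ and variance $1-t_e^2$, and its law depends only on $R$ and $t_e$. For a generic pair we drop the subscript and write $\sigma^2=1-t^2=4q(1-q)$.

### 3.1 A Transfer Inequality

Call $(a,b)$ *admissible for $R$* if $0<a<\sqrt R$ and $\mathbb E(W-at)^+\le bq$ for all $t\in[-1,1]$.

**Lemma 3.1.** *Let $(a,b)$ be admissible for $R$. If a random partition $\mathcal C$ satisfies $\mathbb E\,\widehat{\operatorname{cost}}(\mathcal C)\le\alpha\,\mathbb E\min\widehat{\operatorname{cost}}$, then*

$$\mathbb E\operatorname{cost}(\mathcal C)\le\Bigl(\alpha+\frac{a(\alpha-1)+b}{\sqrt R-a}\Bigr)\mathrm{OPT}.$$

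*Proof.* Let $\Delta$ be the set of pairs on which $\mathcal C$ and $\mathcal C^*$ differ. Then

$$\operatorname{cost}(\mathcal C)-\mathrm{OPT}=\sum_{e\in\Delta} t_e,\qquad \widehat{\operatorname{cost}}(\mathcal C)-\widehat{\operatorname{cost}}(\mathcal C^*)=\sum_{e\in\Delta}\hat t_e.$$

With $\lambda=\sqrt R/(\sqrt R-a)$ we have $t_e-\lambda\hat t_e=(W_e-at_e)/(\sqrt R-a)$. Hence

$$\operatorname{cost}(\mathcal C)-\mathrm{OPT}\le\lambda\bigl(\widehat{\operatorname{cost}}(\mathcal C)-\widehat{\operatorname{cost}}(\mathcal C^*)\bigr)+\frac{\sum_e(W_e-at_e)^+}{\sqrt R-a}.$$

Since $\mathbb E\,\widehat{\operatorname{cost}}(\mathcal C^*)=\mathrm{OPT}$, the first term has expectation at most $\lambda(\alpha-1)\mathrm{OPT}$. The second has expectation at most $b\,\mathrm{OPT}/(\sqrt R-a)$. ∎

We have $\mathbb E(W-t)^2=1$, so $\mathbb E(W-t)^+=(\mathbb E|W-t|-t)/2\le q$. Thus $(1,1)$ is admissible for every $R\ge2$, and we obtain our first bound.

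**Theorem 3.2.** *For $R\ge2$, an expected $\alpha$-approximation run on $R$ sampled inputs is an expected $\alpha\sqrt R/(\sqrt R-1)$-approximation for the full instance.*

### 3.2 The Sharp Constant

For $0<f<1$ define $I(f)=\varphi(z)$, where $\Phi(-z)=f$, and put $I(0)=I(1)=0$. For a standard normal $Z$, the value $I(f)$ is the maximum of $\mathbb E[Z\mathbf 1_A]$ over events $A$ of probability $f$. Also $I(f)=I(1-f)$. Write $\beta=\alpha-1$ and define

$$\kappa(\alpha)=2\max_{0<f\le1/2}I(f)\sqrt{1+\beta/f}.$$

In particular $\kappa(1)=2\varphi(0)=\sqrt{2/\pi}$.

**Lemma 3.3.** *There are $b\ge a>0$ such that $a\beta+b=\kappa(\alpha)$ and $\mathbb E(\sigma Z-at)^+\le bq$ for all $t\in[-1,1]$.*

*Proof.* Let $h(f)=I(f)^2/f$ and $r=I(f)/f$. From $dI/df=z$ and $dz/df=-1/I$ we get

$$h'=2zr-r^2,\qquad h''=\frac2f\bigl((r-z)^2-1\bigr).$$

Here $r-z=\mathbb E[Z-z\mid Z>z]$. For $z\ge0$ this lies in $(0,\sqrt{2/\pi}\,]$, because the conditional density of $Z-z$ is proportional to $e^{-zy-y^2/2}$ on $y>0$, so its mean decreases with $z$. Thus $h$ is concave on $(0,1/2]$. Also $h(0^+)=0$, $h(1/2)=1/\pi$ and $h'(1/2)=-2/\pi$.

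Let $f_0$ maximize $h(f)(f+\beta)$ on $(0,1/2]$. The derivative of this product at $1/2$ is $-2\beta/\pi\le0$, so $f_0$ is a critical point. Put

$$a=\sqrt{h(f_0)/(f_0+\beta)},\qquad b=a(2f_0+\beta).$$

Then $a\beta+b=2a(f_0+\beta)=\kappa(\alpha)$, and the tangent to $h$ at $f_0$ is the line $a(b-af)$. By concavity, this line has value at least $1/\pi$ at $f=1/2$ and slope at least $-2/\pi$. It is therefore nonnegative at $f=1$, which gives $b\ge a$. Concavity also gives

$$I(f)^2\le af(b-af)\tag{1}$$

for $f\le1/2$. Since $b\ge a$, the right side does not decrease when such an $f$ is replaced by $1-f$. So (1) holds on $[0,1]$.

Now take $f=\mathbb P(\sigma Z>at)$. By (1) and the inequality of arithmetic and geometric means,

$$\sigma I(f)\le2\sqrt{(1-q)af\cdot q(b-af)}\le(1-q)af+q(b-af)=atf+bq.$$

Hence $\mathbb E(\sigma Z-at)^+\le\sigma I(f)-atf\le bq$. ∎

**Lemma 3.4.** *Let $a,b$ be as in Lemma 3.3 and let $b'>b$. Then $(a,b')$ is admissible for all large $R$.*

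*Proof.* We have $\mathbb EW^4\le3\sigma^4+4\sigma^2/R$ and $\sigma^2\le4q$. If $q\le1/4$, then $t\ge1/2$ and

$$\mathbb E(W-at)^+\le\frac{\mathbb EW^4}{(at)^3}\le\frac{8}{a^3}\Bigl(48q^2+\frac{16q}{R}\Bigr).$$

For a suitable constant $q_0>0$, this is at most $b'q$ whenever $q\le q_0$ and $R$ is large.

Along any sequence $t_R\to t$, the variable $W$ converges in distribution to $\sigma Z$ and has bounded second moment. By compactness, $\mathbb E(W-at)^+$ converges to $\mathbb E(\sigma Z-at)^+$ uniformly in $t$. For large $R$ the difference is below $(b'-b)q_0$, which handles $q\ge q_0$. ∎

Lemmas 3.1, 3.3 and 3.4 give $\rho_\alpha(R)\le\alpha+(\kappa(\alpha)+o(1))/\sqrt R$ for every $\alpha\ge1$.

We now match this bound for $\alpha>1$. Fix $\varepsilon>0$. Choose a rational $q\in(0,1/2)$ such that $f=\beta q/(1-2q)$ is close to $f_0$. Take $d$ disjoint pairs of nodes. An input separates each pair independently with probability $q$, and never joins nodes from different pairs. Then $\mathrm{OPT}=qd$.

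Let $\mathcal C$ separate the $\lfloor f_Rd\rfloor$ pairs that are separated most often in the sample, and keep each other pair as a cluster, where

$$f_R=f+\frac{\sigma I(f)-\varepsilon}{(1-2q)\sqrt R}.$$

Fix a large $R$ and let $d\to\infty$. The following limits hold in probability:

$$\frac{\operatorname{cost}(\mathcal C)}d\to\alpha q+\frac{\sigma I(f)-\varepsilon}{\sqrt R},\qquad \frac{\operatorname{cost}(\mathcal C)-\widehat{\operatorname{cost}}(\mathcal C)}d\to\frac{T_R}{\sqrt R},\qquad \frac{\min\widehat{\operatorname{cost}}}d\to q-e^{-\Omega(R)}.$$

Here $T_R$ is the integral of the quantile function of $W$ over $[1-f_R,1]$. The central limit theorem and the bounded variance of $W$ give $T_R\to\sigma I(f)$ as $R\to\infty$.

The limit of $\widehat{\operatorname{cost}}(\mathcal C)/d$ is therefore $\alpha q-(\varepsilon+o(1))/\sqrt R$. For large $R$, this makes $\mathcal C$ an $\alpha$-approximation for the sample with probability tending to one as $d\to\infty$. Consequently

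$$\rho_\alpha(R)\ge\alpha+\frac{\sigma I(f)-\varepsilon}{q\sqrt R}.$$

Finally, $\sigma/q=2\sqrt{1+\beta/f}$. Letting $\varepsilon\to0$ and $f\to f_0$ proves the case $\alpha>1$ of the next theorem. The lower bound for $\alpha=1$ needs a different construction, which we give in Section 5.3.

**Theorem 3.5.** *For every fixed $\alpha\ge1$,*

$$\rho_\alpha(R)=\alpha+\frac{\kappa(\alpha)+o(1)}{\sqrt R}.$$

For $1\le\alpha\le2$ we have $\kappa(\alpha)>0.79>0.35\alpha$. So in this range $\alpha\,g(R)$ is not a valid guarantee for a general $\alpha$-approximation. This does not decide whether the bound $2g(R)$ stated in [6] holds for Pivot in particular when $R$ is large.

## 4 Projecting the Sample

An exact solver follows every advantage in the sample, however small. The following rule randomizes when the advantage is comparable to the noise. Let $P_V$ be the convex hull of the vectors of all partitions of $V$.

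1. Find the point $\tilde x\in P_V$ nearest to $\sqrt R\,\hat s$ in Euclidean distance.
2. Write $\tilde x$ as a convex combination of partition vectors, and output a partition drawn from this combination.

We call this the *projection rule*. To analyze it, put $v_e=x_e^*\tilde x_e$. The cost is an affine function of the partition vector, so the output satisfies

$$2\bigl(\mathbb E[\operatorname{cost}\mid\text{sample}]-\mathrm{OPT}\bigr)=\sum_e t_e(1-v_e).$$

Since $x^*\in P_V$, the nearest point satisfies $\langle\sqrt R\,\hat s-\tilde x,\;x^*-\tilde x\rangle\le0$. In coordinates, this says $\sum_e(\sqrt R\,\hat t_e-v_e)(1-v_e)\le0$. Therefore

$$(\sqrt R-1)\sum_e t_e(1-v_e)\le\sum_e(W_e-t_e+v_e)(1-v_e)\le\frac14\sum_e(W_e-t_e+1)^2,$$

where the last step uses $yy'\le(y+y')^2/4$. Now

$$\mathbb E(W_e-t_e+1)^2=(1-t_e^2)+(1-t_e)^2=4q_e,$$

so the right side has expectation exactly OPT. We have proved the following.

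**Theorem 4.1.** *For every $R\ge2$, the projection rule has expected cost at most*

$$\Bigl(1+\frac1{2(\sqrt R-1)}\Bigr)\mathrm{OPT}.$$

The upper bounds in Sections 3 and 4 use only that the feasible solutions form a set of sign vectors. They therefore also hold for Kemeny rank aggregation and for consensus clustering with side constraints. They hold for sampling without replacement as well, since this does not increase the expectation of a convex function of a sample sum [8, Theorem 4].

## 5 Lower Bounds from Transitivity

We build instances in which almost all of the cost comes from $d$ disjoint pairs, each together in about half of the inputs. Let $u\in\{0,1\}^d$ record which of these pairs a partition separates. Nodes of very small weight will add an arbitrary function $F(u)$ to the objective, at the scale of the sampling noise.

### 5.1 Quadratic Representation

**Lemma 5.1.** *Let $F:\{0,1\}^d\to\mathbb Q_{\ge0}$. There are $d'\ge d$, rationals $\ell_i$ and rationals $K_{ij}\ge0$ such that the function*

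$$Q(u)=\sum_{i\le d'}\ell_iu_i+\sum_{i<j\le d'}K_{ij}\max(u_i,u_j)$$

*on $\{0,1\}^{d'}$ satisfies $\max_{u_{d+1},\dots,u_{d'}}Q(u)=F(u_1,\dots,u_d)+\text{constant}$.*

*Proof.* Add a bit $\bar u_i$ for each $i\le d$ and a bit $y_c$ for each $c\in\{0,1\}^d$. Take an integer $L>\sum_cF(c)$ and set

$$Q=L\sum_{i\le d}(u_i+\bar u_i-2u_i\bar u_i)+\sum_cF(c)\,y_c\Bigl(1-\sum_{i:c_i=0}u_i-\sum_{i:c_i=1}\bar u_i\Bigr).$$

If $\bar u_i=u_i$ for some $i$, then $Q<dL$. Otherwise the last bracket equals one minus the Hamming distance from $(u_1,\dots,u_d)$ to $c$, and the maximum over $y$ is $dL+F(u_1,\dots,u_d)$. Every product of two bits has a nonpositive coefficient. The identity $-vv'=\max(v,v')-v-v'$ puts $Q$ in the required form. ∎

### 5.2 The Embedding

Fix $d$, a function $F$ as above, and a finite set $\Theta\subset\mathbb Q^d$. For $\theta\in\mathbb R^d$ and $u\in\{0,1\}^d$ write

$$\Psi_\theta(u)=\langle\theta,u\rangle+F(u).$$

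Let $\tau=1/\lceil\sqrt R\rceil$, $\delta=1/\lfloor R^{1/20}\rfloor$ and $\eta=\delta^2$. Note that $\tau\le\delta^{10}$ and $\tau\sqrt R\to1$. Using the data from Lemma 5.1, we create three kinds of nodes:

- An *anchor* $A_i$ of weight $1$, for each $i\le d'$.
- A *partner* $B_i$ of weight $w_i$, for each $i\le d'$. Here $w_i=1$ for $i\le d$ and $w_i=\delta$ for $i>d$.
- A *connector* $H_{ij}$ of weight $\tau K_{ij}/\eta$, for each $K_{ij}>0$.

For $\theta\in\Theta$, put $\theta_i=0$ for $i>d$ and

$$p_i=\frac12\Bigl(1-\frac{\tau(\ell_i+\theta_i)}{w_i}\Bigr),$$

which tends to $1/2$. Instance $\theta$ draws its input partition by the following independent choices.

1. With probability $\eta$ all anchors share a cluster. Otherwise they lie in distinct clusters.
2. Each $B_i$ joins the cluster of $A_i$ with probability $p_i$, and is otherwise alone.
3. Each $H_{ij}$ joins the cluster of $A_i$ or that of $A_j$, by a fair coin.

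For a partition $\mathcal C$, set $u_i=1$ if it separates $A_i$ from $B_i$, and $u_i=0$ otherwise. Write $u(\mathcal C)=(u_1,\dots,u_d)$. Let $s_i$ and $\hat s_i$ be the coordinates of $s$ and $\hat s$ for the pair $A_iB_i$. For $i\le d$ define

$$Z_i=\frac{s_i-\hat s_i}{\tau},\qquad Y_i=-\frac{\hat s_i}{\tau}-\ell_i=\theta_i+Z_i.$$

The vector $Y$ is computable from the sample. The $Z_i$ are independent, and $Z$ converges in distribution to $N(0,I_d)$ by the central limit theorem.

**Lemma 5.2.** *For each instance $\theta\in\Theta$ the following hold.*

*(a) $\mathrm{OPT}\to d/2$, and uniformly over partitions $\mathcal C$,*

$$\sqrt R\,\bigl(\operatorname{cost}(\mathcal C)-\mathrm{OPT}\bigr)\ge\max\Psi_\theta-\Psi_\theta(u(\mathcal C))-o(1).$$

*(b) Every optimal partition $\hat{\mathcal C}$ for the sample satisfies $\Psi_Y(u(\hat{\mathcal C}))\ge\max\Psi_Y-o_P(1)$.*

*(c) As a function of $\theta'\in\Theta$, the likelihood of the sample is proportional to $\exp\bigl(\langle\theta',Y\rangle-\|\theta'\|^2/2+o_P(1)\bigr)$.*

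*Proof.* Define the *gain* of $\mathcal C$ as the cost of the all-singletons partition minus the cost of $\mathcal C$. It equals the weighted sum of $s_e$ over the pairs that $\mathcal C$ puts together. Call $\mathcal C$ *regular* if, within each cluster, all anchors and partners have the same index.

*Irregular partitions.* A pair of anchors or partners with different indices has weight at least $\delta^2$, and has $s_e\le2\eta-1\le-1/2$. The pairs $A_iB_i$ contribute $O(\tau)$ to the gain. Pairs containing a connector have total weight $O(\tau/\eta)=O(\delta^8)$. Hence every irregular partition has gain at most $-\delta^2/4$ for large $R$.

*Regular partitions.* The pair $A_iB_i$ contributes exactly $-\tau(\ell_i+\theta_i)(1-u_i)$. Pairs of connectors contribute $O(\tau^2/\eta^2)=o(\tau)$ in total.

Now consider one connector $H_{ij}$. Its $s$-value with $A_i$, and with $A_j$, is $\eta$. Its $s$-value with any other anchor is $2\eta-1<0$. Its $s$-value with any $B_l$ is at most $(1+\eta)p_l-1\le-1/3$. Since $w_l/3>\eta$, its total contribution with anchors and partners is positive only if its cluster contains $A_i$ without $B_i$, or $A_j$ without $B_j$. In those cases the contribution is $\tau K_{ij}$.

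So this connector contributes at most $\tau K_{ij}\max(u_i,u_j)$. All connectors can attain these bounds simultaneously, each by joining a suitable anchor or staying alone. By Lemma 5.1,

$$\max\{\text{gain of }\mathcal C:\ \mathcal C\text{ regular},\ u(\mathcal C)=u\}=G+\tau\Psi_\theta(u)+o(\tau),\tag{2}$$

where $G=O(\tau)$ does not depend on $u$.

The all-singletons partition costs $\sum_{i\le d}p_i+O(\delta+\eta+\tau/\eta)$, which tends to $d/2$. Together with (2) and the bound for irregular partitions, this proves (a).

For (b), each $\hat s_e-s_e$ is $O_P(\tau)$, and the number of nodes is fixed. So with probability tending to one, every irregular partition has negative gain in the sample, and $\hat{\mathcal C}$ is regular. Apart from the pairs $A_iB_i$ with $i\le d$, a regular partition joins pairs of total weight $O(\delta+\tau/\eta)=o(1)$. Its gain in the sample therefore exceeds its true gain by

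$$\tau\langle Z,u(\mathcal C)\rangle-\tau\sum_{i\le d}Z_i+o_P(\tau).$$

Adding this to (2) proves (b).

For (c), the parameter affects only the coins of $B_1,\dots,B_d$, and the sample reveals these coins. Put $\gamma=\ell_i+\theta'_i$. Up to a term free of $\theta'$, the log-likelihood of the coins of $B_i$ is

$$\frac R2\bigl[(1-\hat s_i)\ln(1+\tau\gamma)+(1+\hat s_i)\ln(1-\tau\gamma)\bigr]=R\tau^2\Bigl[(Y_i+\ell_i)\gamma-\frac{\gamma^2}2\Bigr]+O(\tau).$$

The last bracket equals $\theta'_iY_i-\theta_i'^2/2$ plus a term free of $\theta'$. Since $R\tau^2\to1$ and $Y_i=O_P(1)$, part (c) follows. ∎

### 5.3 Exact Solvers

Fix a positive rational $\nu<1/\sqrt{2\pi}$, noting that $1/\sqrt{2\pi}$ is the expected positive part of a standard normal. Take $\Theta=\{0\}$. Let $F(0)=\nu d$, and let $F(u)=0$ for $u\ne0$. Then $u=0$ is truly better than every other choice by $\nu d$.

In the sample, however, $\Psi_Y(0)=\nu d$ while $\max\Psi_Y\ge\sum_iZ_i^+$. Let $\pi_d$ be the probability that $\sum_iZ_i^+>\nu d+1$ when $Z$ is exactly Gaussian. By Lemma 5.2(b), with probability at least $\pi_d-o(1)$, every optimal partition for the sample has $u\neq0$. Lemma 5.2(a) then gives

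$$\liminf_{R\to\infty}\sqrt R\,\bigl(\rho_1(R)-1\bigr)\ge\frac{\nu d\,\pi_d}{d/2}=2\nu\pi_d.$$

By the law of large numbers, $\pi_d\to1$ as $d\to\infty$. Letting $\nu\to1/\sqrt{2\pi}$ gives the lower bound $\sqrt{2/\pi}$ and completes the proof of Theorem 3.5. The bound holds however the solver breaks ties.

### 5.4 Arbitrary Rules

We now let $F$ enforce a code. The code will have too many words for the sample to identify the best one, but too few to follow the sample in every coordinate. Put $\mu=3/4$.

**Lemma 5.3.** *For all large $d$ there is a list $x^1,\dots,x^M\in\{\pm1\}^d$ with the following property. Let $J$ be uniform in $\{1,\dots,M\}$, and let $Y=\mu x^J+Z$ with $Z\sim N(0,I_d)$ independent of $J$. Then every estimator $\xi(Y)$ with values in the list satisfies $\mathbb E\langle x^J,\xi\rangle\le0.421\,d$.*

*Proof.* Let $m(y)=\varphi(y)e^{-\mu^2/2}\cosh(\mu y)$ be the density of $\mu x+Z_1$ for a uniform sign $x$. Put $T(y)=(\tanh\mu y_i)_{i\le d}$. The density of $\mu x+Z$ relative to the product density $m^{\otimes d}$ is

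$$\Lambda(x,y)=\prod_i\bigl(1+x_iT_i(y)\bigr).$$

Fix $r>r'>\frac12\ln(1+\mu^2)$. Draw $M=\lceil e^{rd}\rceil$ independent uniform words, and let $\xi$ be the best estimator for the resulting list.

The variable $\ln\Lambda(x^J,Y)$ is a sum of $d$ independent, identically distributed terms. Their mean is the mutual information between a sign and its noisy observation. This is at most the Gaussian channel capacity $\frac12\ln(1+\mu^2)$. Hence

$$\varepsilon_d:=\mathbb P\bigl(\Lambda(x^J,Y)>e^{r'd}\bigr)\to0\qquad\text{as }d\to\infty.$$

Let $\mathbb E_0$ denote expectation when $Y$ has density $m^{\otimes d}$ and is independent of the list. Changing measure gives

$$\mathbb E\langle x^J,\xi\rangle=\mathbb E_0\langle S,\xi\rangle,\qquad S=\frac1M\sum_j\Lambda(x^j,Y)\,x^j.$$

We have $\mathbb E_0[S_i\mid Y]=T_i(Y)$. Split $S_i$ according to whether $\Lambda(x^j,Y)\le e^{r'd}$. Given $Y$, the part with small likelihood ratios has variance at most $e^{r'd}/M$. The other part has expected absolute value at most $\varepsilon_d$. Thus

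$$\mathbb E_0|S_i-T_i(Y)|\le e^{-(r-r')d/2}+2\varepsilon_d\to0.$$

Given $Y$, each $\langle T(Y),x^j\rangle$ is sub-Gaussian with parameter $\|T(Y)\|_2$. The expected maximum over $j$ is therefore at most $\|T(Y)\|_2\sqrt{2\ln M}$. By Jensen's inequality, as $d\to\infty$,

$$\frac1d\,\mathbb E\langle x^J,\xi\rangle\le\sqrt{2r\,\mathbb E_0\tanh^2(\mu Y_1)}+o(1).$$

Using $\cosh y\le e^{y^2/2}$,

$$1-\mathbb E_0\tanh^2(\mu Y_1)=e^{-\mu^2/2}\int\frac{\varphi(y)}{\cosh\mu y}\,dy\ge\frac{e^{-\mu^2/2}}{\sqrt{1+\mu^2}}.$$

As $r$ decreases to $\frac12\ln(1+\mu^2)$, the resulting bound tends to

$$\sqrt{\ln(25/16)\,\bigl(1-\tfrac45e^{-9/32}\bigr)}<0.4205.$$

Some list does at least as well as the average, which proves the lemma. ∎

Fix such a list and identify $u\in\{0,1\}^d$ with $x=2u-1$. Let $F(u)=\mu d$ if $x$ is in the list, and $F(u)=0$ otherwise. Choose the instance $\theta=\mu x^J$ with $J$ uniform.

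Call $\max\Psi_\theta-\Psi_\theta(u)$ the *regret* of $u$. For $x$ in the list it equals $\frac\mu2\bigl(d-\langle x^J,x\rangle\bigr)$, which is at most $\mu d$. For any other $x$ it is at least $\mu d$, so an estimator gains nothing by leaving the list. By Lemma 5.3, the least expected regret $B$ attainable from the Gaussian observation $\theta+N(0,I_d)$ satisfies

$$B\ge\frac\mu2\,(1-0.421)\,d.$$

Now consider any rule that sees $R$ sampled inputs. Given the sample, its expected regret is at least the minimum over $u$ of the posterior mean regret. This minimum is a bounded continuous function of the posterior distribution of $J$. By Lemma 5.2(c), that posterior converges in distribution to the posterior in the Gaussian problem. So the expected regret is at least $B-o(1)$, uniformly over rules.

By Lemma 5.2(a), averaged over $J$, a rule with worst-case ratio $\rho$ must then satisfy

$$\sqrt R\,(\rho-1)\bigl(d/2+o(1)\bigr)\ge B-o(1).$$

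Since $2B/d\ge\frac34\cdot0.579>0.434$, combining this with Theorem 4.1 gives our final result.

**Theorem 5.4.** *For all sufficiently large $R$,*

$$1+\frac{0.43}{\sqrt R}\le\rho^*(R)\le1+\frac1{2(\sqrt R-1)}.$$

*In particular, $g(R)<\rho^*(R)<\rho_1(R)$ for all sufficiently large $R$.*

The table compares the leading constants.

| Method or bound | Coefficient of $1/\sqrt R$ | Inputs for ratio $1+\varepsilon$, as $\varepsilon\to0$ |
|---|---|---|
| Single-pair estimate $g(R)$ [6] | $0.340$ | $0.116/\varepsilon^2$ |
| Any rule (Theorem 5.4) | at least $0.43$ | at least $0.18/\varepsilon^2$ |
| Projection rule (Theorem 4.1) | at most $1/2$ | at most $1/(4\varepsilon^2)$ |
| Exact solver (Theorem 3.5) | exactly $\sqrt{2/\pi}$ | $2/(\pi\varepsilon^2)$ |
| Exact solver, optimized bound from [2] | at most $2\sqrt2$ | at most $8/\varepsilon^2$ |

## 6 Conclusion

We determined the leading term of the loss from solving consensus clustering on a sample, for exact and for approximate solvers. We showed that transitivity makes sampling strictly more expensive than it is for a single pair, whatever rule is used. We also showed that an exact solver makes suboptimal use of its sample.

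Two questions remain open. Our bounds $0.43$ and $1/2$ on the constant of the best rule do not meet, and we do not claim that either is tight. Also, the projection rule optimizes over all partitions, as an exact solver does, and we give no polynomial-time implementation. It would be useful to know whether similar regularization lowers the sampling loss of efficient algorithms such as Pivot.
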